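\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\hs}[1]{\lVert#1\rVert_{\mathrm{HS}}}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\nm}[1]{\lVert#1\rVert_{\star}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Single-copy estimation of quantum state moments:\\
a short proof of the dyadic hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moments $\Tr(\rho^t)$ are among the most basic nonlinear properties of a quantum state.
Liu recently proved that estimating them to a small constant error with adaptive single-copy measurements takes
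\[
 \Theta\bigl(d^{h/(h+1)}\bigr)\ \text{copies},\qquad h=\lceil\log_2t\rceil,
\]
in dimension $d$.
We give a short, self-contained proof of this theorem.
For the lower bound we draw the hard states from a Euclidean ball and integrate the acceptance probability by parts a constant number of times.
What remains is a martingale estimate at one fixed state.
This removes the smooth cutoff, the cumulant expansion, the analysis of posterior distributions and the summation over unbounded orders from the original proof.
For the upper bound we clip the eigenvalues of Liu's filter and start the recursion at $\Tr\rho=1$, so that first and second moments suffice for the analysis.
\end{abstract}

\tableofcontents

\section{Introduction}

The cost of learning a property of a quantum state depends on which measurements the learner can perform.
Nonlinear properties show this clearly.
A joint measurement of $t$ copies gives a bounded unbiased estimator of $p_t(\rho)=\Tr(\rho^t)$, so constant accuracy costs a constant number of copies.
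If the copies must be measured one by one, with only classical memory in between, the cost grows with the dimension $d$.

For the purity $p_2$, this cost is $\Theta(\sqrt d)$~\cite{CCHL,ACQ,ALL}.
Zhou, Zeng and Liu estimated $p_3$ with $O(d^{2/3})$ copies~\cite{ZZL}, and Li et al.\ estimated $p_t$ with $O(d^{1-1/t})$ copies~\cite{Li}.
Liu~\cite{Liu} then found the optimal exponent for adaptive protocols.
It changes only when $t$ passes a power of two.

The reason for this dyadic pattern is short: deleting one factor from a product of $u$ matrices leaves at least $\lfloor u/2\rfloor$ factors on one side.
Most of the lower-bound proof in~\cite[Secs.~7.1--7.4]{Liu} is spent connecting this fact to the testing problem.
It expands the likelihood of each measurement record to all orders under a Gaussian prior, corrects for a cutoff in that prior, and controls the posterior through the Brascamp--Lieb inequality.
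We ask:
\begin{quote}
\emph{Does the hierarchy follow from finitely many estimates at a fixed input state?}
\end{quote}

\subsection{Our results}

It does, and this leads to a short proof of the main theorem of~\cite{Liu} at full strength.

\begin{theorem}[Liu]\label{thm:main}
Let $t\ge2$ be an integer and $h=\lceil\log_2t\rceil$.
There is $\epsilon_t>0$ such that the following holds for every fixed $0<\epsilon\le\epsilon_t$.
With arbitrary adaptive single-copy measurements, $\Theta(d^{h/(h+1)})$ copies are necessary and sufficient to estimate $\Tr(\rho^t)$ to additive error $\epsilon$, with probability at least $2/3$, for every state $\rho$ on $\C^d$.
\end{theorem}

The main new step is an exact identity with finitely many terms (Lemma~\ref{lem:ibp}).
The table lists the parts of the original proof that are replaced.

\begin{center}\small
\begin{tabular}{@{}p{0.18\linewidth}p{0.43\linewidth}p{0.31\linewidth}@{}}
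\toprule
Task & In \cite{Liu} & Here\\
\midrule
Valid hard states & Gaussian prior with a smooth barrier, and estimates for removing the barrier & Uniform measure on a ball\\[3pt]
Moment matching & Cumulant expansion for each record, rewritten as a posterior expectation & One integration by parts, iterated\\[3pt]
High orders & Three ranges of orders, with tracked constants and a separate bound for long products & One remainder term\\[3pt]
Operator norms & Posterior log-concavity, Brascamp--Lieb, stopped sums, good and rare records & A tail bound at a fixed state\\[3pt]
Upper bound & Purity subroutine and matrix Chernoff bound & Base case $t=1$ and clipping\\
\bottomrule
\end{tabular}
\end{center}

We keep three ideas of~\cite{Liu}: the filter that turns $\rho$ into $\rho+x\rho^2$, the path of spiked states with matching moments, and the coloring and halving argument for martingale products.
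Everything we use about them is proved below.
The same identity also gives Liu's $\Omega(d^{1-1/t})$ bound for nonadaptive protocols in a few lines (Section~\ref{sec:nonadaptive}).

\section{Overview of techniques}

\subsection{Upper bound: filtering down to the first moment}

From $n$ measured copies we build a filter of rank at most $n$.
A fresh copy passes it with probability of order $n/d$.
The output has approximately the spectrum of $\rho+x\rho^2$, up to normalization.
The pass rate reveals the normalization, and the $k$th moment of the output then encodes $p_k,\dots,p_{2k}$.
With $O(n)$ further copies we get about $n^2/d$ outputs.
For $n=d^{h/(h+1)}$ this number is $n^{(h-1)/h}$, which is what the previous level of the recursion needs in dimension $n$.

\subsection{Lower bound: integration by parts on a ball}

The hard states perturb $I/d$ by a matrix $A=\sum_{j=1}^t\lambda_jg_jg_j^\dagger$, where $(g_1,\dots,g_t)$ is uniform in a ball.
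The acceptance probability of a test is a polynomial $f(A)$.
Let $\Phi(\lambda)$ be its average, and let $\nabla$ be the matrix of partial derivatives in the entries of $A$.
Integrating by parts $L-1$ times gives
\[
 \frac{\partial\Phi}{\partial\lambda_j}=\sum_{s<L}a_s\lambda_j^{s-1}+\text{remainder}.
\]
Here $a_s$ is at most $\max|\Tr\nabla^sf|$ in modulus and \emph{does not depend on $j$}.
The terms with $s<t$ therefore cancel along a path that fixes the first $t-1$ power sums of $\lambda$.

For a test using $T$ copies, the halving argument gives $|\Tr\nabla^sf|^2=O(T^{h+1}/d^h)$ for each fixed $s\ge t$.
We bound the remainder crudely by $O(d)\max\hs{\nabla^Lf}$.
Each doubling of $L$ gains a factor $\sqrt{T/d}$, which is polynomially small in $d$.
So a constant $L$ pays for the crude bound, and no higher order ever appears.

\section{Related works}

The closest work is~\cite{Liu}.
Filtering was used earlier for spectrum estimation by Pelecanos, Tan, Tang and Wright~\cite{PTTW}.
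For purity, Akresh and Beckey~\cite{AB} gave an elementary proof of the $\Omega(\sqrt d)$ bound by partial transposition.

Moment matching is a standard method in distribution testing~\cite{Val}.
In quantum versions, the ensembles that are easy to integrate often fail to consist of valid states.
Fanizza, O'Donnell and Wadhwa~\cite{FOW} handle this by tilting the ensemble, and Lee and Wadhwa~\cite{LW} by a reduction from a classical Gaussian problem.
Keskin, Luo, Majid and Radzihovsky~\cite{KLMR} avoid posteriors in tomography lower bounds by bounding the Fisher information at each fixed state.
Our argument is similar in spirit but needs higher derivatives.

Our tools are classical.
Treating an acceptance probability as a polynomial is familiar from the polynomial method~\cite{BBCMW}.
The scalar identity~\eqref{eq:stein} is a case of Stein's lemma~\cite{Ste} for elliptical distributions~\cite{LN}.
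Lemma~\ref{lem:tail} is a weak matrix Freedman inequality~\cite{Oli,Tro}, proved by the method of Ahlswede and Winter~\cite{AW}.
Enforcing distinct indices by random colors is the idea of color-coding~\cite{AYZ}.

\section{Open problems}

Our constants grow quickly with $t$ and $1/\epsilon$, and the proof does not determine the right dependence on either.
Lemma~\ref{lem:ibp} holds for every polynomial, so it applies to any measurement model.
An analogue of Lemma~\ref{lem:dyadic} for few-copy measurements or bounded quantum memory would give lower bounds in those models too.

\section{Preliminaries}

We write $\hs{\cdot}$ and $\op{\cdot}$ for the Hilbert--Schmidt and operator norms, and $p_s(\lambda)=\sum_j\lambda_j^s$ for a vector $\lambda$.
The notation $a\lesssim b$ means $a=O(b)$.
Implied constants never depend on the dimension, the state, the protocol or the number of copies.

\subsection{Haar moments and matrix martingales}

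A Haar-random unit vector $v\in\C^d$ satisfies
$\E(vv^\dagger)^{\otimes k}=\sum_{\pi}V_\pi/[d(d+1)\cdots(d+k-1)]$,
where $V_\pi$ ranges over the $k!$ permutations of the tensor factors~\cite[Prop.~6]{Har}.
For a state $\rho$ and $z=d\,v^\dagger\rho v$, this gives
\begin{equation}\label{eq:haar}
 \E z^k\le k!,\qquad \E[z\,vv^\dagger]=\frac{I+\rho}{d+1}.
\end{equation}

We write $\E_{i-1}$ for expectation conditional on everything before round $i$.
Martingale differences are orthogonal: if $D_i$ is bounded, is determined by the first $i$ rounds and has $\E_{i-1}D_i=0$, then $\E\hs{\sum_iD_i}^2=\sum_i\E\hs{D_i}^2$.
We also use the Golden--Thompson inequality $\Tr e^{M+N}\le\Tr(e^Me^N)$ for Hermitian $M,N$~\cite[Sec.~IX.3]{Bha}.

\begin{lemma}[Tail bound]\label{lem:tail}
Let $Y_1,\dots,Y_T$ be Hermitian $d\times d$ martingale differences with $\op{Y_i}\le2$ and $\E_{i-1}Y_i^2\preceq2I/d$.
Suppose that $q=T/d\le1$.
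For every fixed $J\subseteq\{1,\dots,T\}$ and $K>0$, the sum $S=\sum_{i\in J}Y_i$ satisfies
$\Pr[\op S>2K]\le4d\,q^K$.
\end{lemma}

\begin{proof}
Define $\eta\ge0$ by $e^{2\eta}=1/q$.
The exponential series gives $e^{\eta y}\le1+\eta y+y^2/(4q)$ for $|y|\le2$.
Hence $\E_{i-1}e^{\pm\eta Y_i}\preceq(1+\frac1{2T})I$.
Removing the summands one at a time by Golden--Thompson, latest first, yields
$\E\Tr e^{\pm\eta S}\le d(1+\frac1{2T})^T\le2d$.
Apply Markov's inequality at level $e^{2K\eta}=q^{-K}$ for each sign.
\end{proof}

\subsection{Single-copy protocols and transcripts}\label{sec:model}

A protocol with $T$ copies draws a random seed and then measures one fresh copy of $\rho$ in each of $T$ rounds.
Each POVM may depend on the seed and on all earlier outcomes.
The output is a function of the \emph{transcript}, which consists of the seed and the outcomes.
A protocol that stops early is padded with trivial measurements.

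Consider one POVM $\{E_y\}$, and let $\nu$ be the law of its outcome on $I/d$.
Attach to the outcome $y$ the density matrix $P=E_y/\Tr E_y$.
For continuous outcomes, $P$ is the Radon--Nikodym derivative of the POVM with respect to its trace.
Then $\E_\nu P=I/d$, and on input $\rho$ the outcome has density $d\Tr(P\rho)$ with respect to $\nu$.
Let $P_i$ be the matrix attached to the $i$th outcome, and let $\E^\rho$ denote expectation over a run on $\rho$.
Multiplying the conditional densities gives, for every bounded function $\psi$ of the transcript,
\begin{equation}\label{eq:likelihood}
 \E^\rho[\psi]=\E^{I/d}\Bigl[\psi\prod_{i=1}^Td\Tr(P_i\rho)\Bigr].
\end{equation}

\section{Upper bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $t\ge1$ be an integer, $h=\lceil\log_2t\rceil$ and $0<\epsilon<1$.
An adaptive single-copy protocol with $O_{t,\epsilon}(d^{h/(h+1)})$ copies estimates $p_t(\rho)$ to error $\epsilon$, with probability at least $1-\epsilon$, for every state $\rho$ on $\C^d$.
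\end{theorem}

\subsection{A clipped filter}

We track matrix errors and trace errors together, using the Euclidean norm
$\nm M=(\hs M^2+|\Tr M|^2)^{1/2}$.
If $M\succeq0$, then $\nm M\le\sqrt2\Tr M$.

\begin{lemma}[Filter]\label{lem:filter}
Let $1\le n\le d$, $x\in[0,1]$ and $K>0$.
By measuring at most $n$ copies of $\rho$ one can compute a matrix $0\preceq W\preceq KI$ of rank at most $n$ such that
\[
 \E\nm{B-H}\le\frac7{\sqrt n}+\frac9K,
 \qquad\text{where}\quad B=\frac dn\sqrt\rho\,W\sqrt\rho,\quad H=\rho+x\rho^2 .
\]
\end{lemma}

\begin{proof}
Draw independent unit vectors $v_1,\dots,v_n$ as follows.
With probability $x$, measure a copy with the POVM whose density is $d\,vv^\dagger$ with respect to Haar measure, and keep the outcome.
Otherwise draw a Haar vector.
Each $v_i$ then has density $1-x+xz$, where $z=d\,v^\dagger\rho v$.
By~\eqref{eq:haar}, $z$ has second moment at most $6$ under this law, and $\Sigma=\E v_iv_i^\dagger$ satisfies
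\[
 d\,\Sigma=I+x\rho-\frac{x(I+\rho)}{d+1}\preceq2I .
\]
Let $S=\sum_iv_iv_i^\dagger$, and obtain $W$ by replacing each eigenvalue $\mu$ of $S$ with $\min\{\mu,K\}$.
Put $Z=\frac dn\sqrt\rho\,S\sqrt\rho$.
There are three errors.

\emph{Fluctuation.} The matrix $Z$ is an average of $n$ independent positive matrices with traces $z(v_i)$.
So $\E\nm{Z-\E Z}^2\le12/n$.

\emph{Bias.} The matrix $H-\E Z=x(\rho+\rho^2)/(d+1)$ has norm at most $3/d\le3/\sqrt n$.

\emph{Clipping.} We have $0\preceq S-W\preceq S^2/K$ and $\E S^2=n\Sigma+n(n-1)\Sigma^2\preceq(6n/d)I$.
So $Z-B$ is positive with expected trace at most $6/K$, and $\E\nm{Z-B}\le9/K$.

Adding the three bounds proves the lemma.
\end{proof}

\subsection{Recursive moment estimation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use induction on $t$, starting from $p_1=1$.
Let $t\ge2$ and $k=\lceil t/2\rceil$, so that $k<t\le2k$ and $\lceil\log_2k\rceil=h-1$.
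Consider
\[
 F(x)=\Tr\bigl[(\rho+x\rho^2)^k\bigr]=\sum_{j=0}^k\binom kjx^jp_{k+j}(\rho).
\]
By Lagrange interpolation, $p_t(\rho)$ is a linear combination of $F(0),F(1/k),\dots,F(1)$ with coefficients depending only on $t$.
It thus suffices, for any $x\in[0,1]$ and fixed $0<\eta\le1/4$, to estimate $F(x)$ with error $O_t(\eta)$ and failure probability $3\eta$.

Set $n=\lceil d^{h/(h+1)}\rceil$, so that $\sqrt d\le n\le d$ and $n^2/d\ge n^{(h-1)/h}$.
By padding $\rho$ with zeros, we may assume that $d$ exceeds a constant depending on $\eta$.
For a large integer $K=K(\eta)$, the bound in Lemma~\ref{lem:filter} is then at most $\eta^2$.
So $\nm{B-H}\le\eta$ with probability at least $1-\eta$.
Fix such a $W$.
Since $1\le\Tr H\le2$, we have
\[
 b:=\Tr B\in[3/4,\,9/4],\qquad |\Tr(B^k)-F(x)|\le k3^{k-1}\eta .
\]
The second bound is immediate for $k=1$.
For $k\ge2$, apply Cauchy--Schwarz to each term of $\Tr(B^k)-\Tr(H^k)=\sum_{i=0}^{k-1}\Tr[(B-H)H^iB^{k-1-i}]$.

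Apply the Kraus operator $D=\sqrt{W/K}$ to $CKn$ fresh copies, where $C=C(t,\eta)$ is a large integer.
Each copy passes with probability $bn/(Kd)$ and is then in the state $\sigma=\sqrt W\rho\sqrt W/\Tr(W\rho)$.
This state lies in a known space of dimension $n$.
It has the same nonzero eigenvalues as $B/b$, so $\Tr(B^k)=b^kp_k(\sigma)$.
Hand each passing copy at once to the inductive protocol for $p_k$, with dimension $n$ and parameter $\eta$, until that protocol finishes.
The filter followed by a POVM $\{E_y\}$ is the single-copy POVM $\{DE_yD\}\cup\{I-D^2\}$, so no quantum memory is used.
Conditional on which copies pass, the inner protocol receives independent copies of $\sigma$.

Let $m=Cn^2/d\ge Cn^{(h-1)/h}$.
The number $R$ of passes is binomial with mean $bm$, so $\hat b=R/m$ has mean $b$ and variance at most $3/C$.
For large $C$, Chebyshev's inequality gives $|\hat b-b|\le\eta$ with probability at least $1-\eta$.
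In that case $R\ge\frac C2n^{(h-1)/h}$, which for large $C$ lets the inner protocol finish.
Its answer $\hat p$ is within $\eta$ of $p_k(\sigma)$ with probability at least $1-\eta$.
Output $\hat b^k\hat p$, or $0$ if too few copies passed.
With probability at least $1-3\eta$, the output is $F(x)+O_t(\eta)$.
We have used at most $(1+CK)n$ copies.
\end{proof}

\section{Lower bounds}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $t\ge2$ be an integer and $h=\lceil\log_2t\rceil$.
There is $\epsilon_t>0$ such that any adaptive single-copy protocol that estimates $p_t(\rho)$ to error $\epsilon_t$, with probability at least $2/3$ for every state $\rho$ on $\C^d$, uses $\Omega_t(d^{h/(h+1)})$ copies.
\end{theorem}

\subsection{Hard ensembles and the testing reduction}

Call a $d\times d$ matrix $A$ \emph{admissible} if $A\succeq0$ and $\Tr A\le d/2$.
It defines the state
\[
 \rho(A)=\frac Ad+\Bigl(1-\frac{\Tr A}d\Bigr)\frac Id\ \succeq\ \frac I{2d}.
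\]
Let $G=(g_1,\dots,g_t)$ be uniform in the ball $\mathcal B=\{G\in\C^{d\times t}:\hs G^2\le td\}$.
For $\lambda\in(0,\frac1{2t})^t$, the matrix
\[
 A_\lambda=\sum_{j=1}^t\lambda_jg_jg_j^\dagger
\]
is admissible for every $G\in\mathcal B$.

To choose the weights, fix a monic polynomial $Q$ of degree $t$ with $t$ distinct roots in $(0,\frac1{2t})$.
For $\theta$ in a small interval $[0,\theta_0]$, the roots $\lambda_1(\theta),\dots,\lambda_t(\theta)$ of $Q-\theta$ stay in $(0,\frac1{2t})$ and depend smoothly on $\theta$.
This path depends only on $t$.
Only the constant coefficient varies, so Newton's identities show that $p_1,\dots,p_{t-1}$ are constant along the path and that $p_t$ grows at rate $t$:
\begin{equation}\label{eq:path}
 \sum_j\lambda_j'(\theta)\lambda_j(\theta)^{s-1}=0\quad(1\le s<t),
 \qquad p_t(\lambda(\theta))=p_t(\lambda(0))+t\theta .
\end{equation}

\begin{lemma}[Concentration]\label{lem:concentration}
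For fixed $\lambda$, we have $p_t(\rho(A_\lambda))\to p_t(\lambda)$ in probability as $d\to\infty$.
\end{lemma}

\begin{proof}
Write $G=\sqrt{td}\,R\,\Gamma/\hs\Gamma$, where $\Gamma$ has independent standard complex Gaussian entries and the independent radius $R$ has $\Pr[R\le u]=u^{2td}$ on $[0,1]$.
Then $R\to1$, and the law of large numbers gives $G^\dagger G/d\to I_t$ in probability.
Hence
$\Tr[(A_\lambda/d)^t]=\Tr[(\operatorname{diag}(\lambda)\,G^\dagger G/d)^t]\to p_t(\lambda)$.
The matrix $A_\lambda/d$ has rank at most $t$, and passing to $\rho(A_\lambda)$ adds at most $1/d$ to each eigenvalue.
This changes the $t$th moment by at most $t^2/d+d^{1-t}$.
\end{proof}

Set $\epsilon_t=t\theta_0/3$, and fix an estimator as in Theorem~\ref{thm:lower} that uses $T\ge1$ copies.
Let $\phi$ be the indicator that its output exceeds $p_t(\lambda(0))+t\theta_0/2$.
Define
\[
 f(A)=\E^{\rho(A)}[\phi],\qquad \Phi(\lambda)=\E_G\,f(A_\lambda).
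\]
By~\eqref{eq:path} and Lemma~\ref{lem:concentration}, $\Phi(\lambda(0))\le1/3+o(1)$ and $\Phi(\lambda(\theta_0))\ge2/3-o(1)$.
So for all $d$ above a threshold depending only on $t$,
\begin{equation}\label{eq:gap}
 \Phi(\lambda(\theta_0))-\Phi(\lambda(0))\ge1/4 .
\end{equation}

\subsection{The acceptance polynomial and its derivatives}

Put $X_i=P_i-I/d$ and $\ell_i=d\Tr(P_i\rho(A))=1+\Tr(X_iA)$.
By~\eqref{eq:likelihood},
\[
 f(A)=\E^{I/d}\Bigl[\phi\prod_{i=1}^T\bigl(1+\Tr(X_iA)\bigr)\Bigr].
\]
This formula extends $f$ to a polynomial in the $d^2$ entries of $A$, viewed as independent complex variables.
For a matrix $M$ of such polynomials, define the matrix $\nabla M$ by
\[
 (\nabla M)_{cb}=\sum_a\frac{\partial M_{ab}}{\partial A_{ac}} .
\]
We identify a scalar polynomial $\psi$ with $\psi I$.
Then $\nabla\ell_i=X_i$, and $\nabla(\psi N)=(\nabla\psi)N$ for a constant matrix $N$.
So each application of $\nabla$ to $f$ removes one of the remaining factors $\ell_i$ and multiplies on the left by $X_i$.
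For admissible $A$ we have $\ell_i\ge1/2$.
Restoring the removed factors and using~\eqref{eq:likelihood} again gives
\begin{equation}\label{eq:derivative}
 \nabla^sf(A)=\E^{\rho(A)}\Bigl[\phi\sum_{i_1,\dots,i_s\text{ distinct}}Y_{i_1}\cdots Y_{i_s}\Bigr],
 \qquad Y_i=\frac{X_i}{\ell_i}.
\end{equation}

In a run on the fixed state $\rho(A)$, the Hermitian matrices $Y_i$ satisfy
\begin{equation}\label{eq:onestep}
 \op{Y_i}\le2,\quad
 \E_{i-1}Y_i=0,\quad
 \E_{i-1}Y_i^2\preceq\frac2dI,\quad
 \E_{i-1}|\Tr(MY_i)|^2\le\frac2d\hs M^2
\end{equation}
for every matrix $M$ determined before round $i$.
The first bound holds because $\op{X_i}\le1$.
For the others, recall that the $i$th outcome has conditional density $\ell_i\ge1/2$ with respect to a law $\nu$ with $\E_\nu P_i=I/d$.
Hence $\E_{i-1}Y_i=\E_\nu X_i=0$ and
$\E_{i-1}Y_i^2\preceq2\,\E_\nu X_i^2\preceq2\,\E_\nu P_i^2\preceq2I/d$.
Likewise, by Cauchy--Schwarz,
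\[
 \E_{i-1}|\Tr(MY_i)|^2\le2\,\E_\nu|\Tr(MX_i)|^2\le2\,\E_\nu|\Tr(MP_i)|^2
 \le2\,\E_\nu\Tr(M^\dagger MP_i)=\frac2d\hs M^2 .
\]

\subsection{Martingale estimates at a fixed state}

The coloring and halving in the next proof are from~\cite[Sec.~7.3]{Liu}.
There, operator norms are controlled through $\sum_iP_i$, which requires a bound on the posterior mean of the state.
We apply a tail bound to sums of the $Y_i$ instead, for which~\eqref{eq:onestep} is enough.

\begin{lemma}[Dyadic derivative bounds]\label{lem:dyadic}
Let $q=T/d$, and suppose that $dq^{h+1}\le1$.
For every admissible $A$ and all integers $s\ge1$ and $r\ge0$,
\[
 \hs{\nabla^sf(A)}^2\lesssim dq^{r+1}\quad\text{if }s\ge2^r,
 \qquad
 |\Tr\nabla^sf(A)|^2\lesssim dq^{r+2}\quad\text{if }s>2^r .
\]
The implied constants depend only on $s$ and $h$.
\end{lemma}

\begin{proof}
\emph{Coloring.}
Give each round an independent uniform color in $\{1,\dots,s\}$.
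Let $S_a(n)$ be the sum of the $Y_i$ with $i\le n$ and color $a$.
The inner sum in~\eqref{eq:derivative} equals $s^s$ times the average of $S_1(T)\cdots S_s(T)$ over colorings.
By Jensen's inequality, it suffices to bound the second moments of the norm and the trace of this product for each fixed coloring.
Fix one, and write $\E=\E^{\rho(A)}$.
A \emph{word} is a product of sums $S_a(n)$ with distinct colors, in any order, at a common time $n$.
The empty word is $I$.

\emph{Operator norms.}
Let $K=(h+1)(2s+3)+s$.
By Lemma~\ref{lem:tail}, all $S_a(n)$ have operator norm at most $2K$, except with probability $4sTd\,q^K$.
They always have operator norm at most $2T\le2d$.
So words $U,V$ with at most $s$ factors in total satisfy
\begin{equation}\label{eq:split}
 \E\bigl[\op U^2\hs V^2\bigr]\lesssim\E\hs V^2+d^{2s+3}q^K\le\E\hs V^2+q^s .
\end{equation}

\emph{Halving.}
For $0\le u\le s$, let $m_u$ be the maximum of $\E\hs{M(n)}^2$ over all words $M$ with at least $u$ factors and all $n\le T$.
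Taking $V=I$ in~\eqref{eq:split} gives $m_0\lesssim d$.
Now let $M$ have at least $u\ge1$ factors, so that $M(0)=0$.
Round $n$ changes at most one factor, and the coloring determines which.
Thus $M(n)-M(n-1)$ is either $0$ or $UY_nV$, where $U$ and $V$ are words at time $n-1$.
In particular, $M$ is a martingale.
One of $U,V$ has at least $\lfloor u/2\rfloor$ factors.
If it is $V$, then~\eqref{eq:onestep} and~\eqref{eq:split} give
\[
 \E\hs{UY_nV}^2\le\E\bigl[\op U^2\Tr(V^\dagger Y_n^2V)\bigr]
 \le\frac2d\,\E\bigl[\op U^2\hs V^2\bigr]\lesssim\frac{m_{\lfloor u/2\rfloor}+q^s}d .
\]
If it is $U$, take adjoints.
Summing over the $T$ orthogonal increments gives $m_u\lesssim q\,(m_{\lfloor u/2\rfloor}+q^s)$.
Hence $m_1\lesssim dq$, and by induction $m_{2^r}\lesssim dq^{r+1}$ whenever $2^r\le s$.
This proves the first bound.

For the second bound, take $M=S_1\cdots S_s$.
The increments of $\Tr M$ are $\Tr(VUY_n)$, where $VU$ is a word with $s-1\ge2^r$ factors.
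Orthogonality and the last part of~\eqref{eq:onestep} give
$\E|\Tr M(T)|^2\le2q\,m_{2^r}\lesssim dq^{r+2}$.
\end{proof}

\subsection{Expanding and bounding the probability derivative}

Let $w(G)=td-\hs G^2$.
For an integer $k\ge0$, write $\langle\cdot\rangle_k$ for the average over $\mathcal B$ with probability density proportional to $w^k$.
Thus $\Phi(\lambda)=\langle f(A_\lambda)\rangle_0$.

\begin{lemma}[Finite expansion]\label{lem:ibp}
There are numbers $\gamma_1,\gamma_2,\ldots\in(0,1]$, depending only on $d$ and $t$, such that for every $j$ and every integer $L\ge2$,
\begin{equation}\label{eq:expansion}
 \frac{\partial\Phi}{\partial\lambda_j}
 =\sum_{s=1}^{L-1}\gamma_s\lambda_j^{s-1}\bigl\langle\Tr\nabla^sf\bigr\rangle_s
 +\gamma_{L-1}\lambda_j^{L-1}\bigl\langle g_j^\dagger(\nabla^Lf)g_j\bigr\rangle_{L-1}.
\end{equation}
All derivatives of $f$ are evaluated at $A_\lambda$.
\end{lemma}

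\begin{proof}
Let $z$ be an entry of $G$, and let $\partial_z$ be the Wirtinger derivative, so that $\partial_zz=1$ and $\partial_z\bar z=0$.
Let $\psi$ be a polynomial in the entries of $G$ and their conjugates.
Since $w$ vanishes on the boundary of the ball, $\int_{\mathcal B}\partial_z(w^{k+1}\psi)=0$.
As $\partial_zw=-\bar z$, this says
\begin{equation}\label{eq:stein}
 \langle\bar z\psi\rangle_k=c_k\langle\partial_z\psi\rangle_{k+1},
 \qquad c_k=\frac{\int_{\mathcal B}w^{k+1}}{(k+1)\int_{\mathcal B}w^k}.
\end{equation}
Taking $\psi=z$ gives $c_k=\langle|z|^2\rangle_k$, and averaging over the $td$ entries shows that $c_k\le1$.

Write $g=g_j$, with entries $z_1,\dots,z_d$.
Let $M$ be a matrix of polynomials in the entries of $A$, evaluated at $A_\lambda$.
The chain rule gives $\partial_{z_a}M=\lambda_j\sum_c\bar z_c\,\partial M/\partial A_{ac}$, and therefore
\[
 \sum_{a,b}\partial_{z_a}(M_{ab}z_b)=\Tr M+\lambda_j\,g^\dagger(\nabla M)g .
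\]
Applying~\eqref{eq:stein} to each term of $g^\dagger Mg=\sum_{a,b}\bar z_aM_{ab}z_b$ yields
\begin{equation}\label{eq:step}
 \langle g^\dagger Mg\rangle_k
 =c_k\langle\Tr M\rangle_{k+1}+c_k\lambda_j\langle g^\dagger(\nabla M)g\rangle_{k+1}.
\end{equation}
The chain rule also gives $\partial\Phi/\partial\lambda_j=\langle g^\dagger(\nabla f)g\rangle_0$.
Now use~\eqref{eq:step} with $M=\nabla^sf$ and $k=s-1$, for $s=1,\dots,L-1$ in turn.
This proves~\eqref{eq:expansion} with $\gamma_s=c_0\cdots c_{s-1}$.
\end{proof}

Take $L>t$, multiply~\eqref{eq:expansion} by $\lambda_j'(\theta)$, and sum over $j$.
The terms with $s<t$ vanish by~\eqref{eq:path}.
In the last term, $|g_j^\dagger(\nabla^Lf)g_j|\le td\,\hs{\nabla^Lf}$.
Every average $\langle\cdot\rangle_k$ involves only admissible matrices.
Integrating over $\theta\in[0,\theta_0]$ and using~\eqref{eq:gap}, we obtain
\begin{equation}\label{eq:master}
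 \frac14\le C_{t,L}\max_{A\text{ admissible}}
 \Bigl(\sum_{s=t}^{L-1}|\Tr\nabla^sf(A)|+d\,\hs{\nabla^Lf(A)}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\beta=dq^{h+1}=T^{h+1}/d^h$.
We must show that $\beta=\Omega_t(1)$, so we may assume $\beta\le1$.
Choose $L=2^{3h+2}$.
For $t\le s<L$ we have $s>2^{h-1}$, so Lemma~\ref{lem:dyadic} with $r=h-1$ gives $|\Tr\nabla^sf|\lesssim\beta^{1/2}$.
The same lemma with $r=3h+2$ gives
\[
 d\,\hs{\nabla^Lf}\lesssim(d^3q^{3h+3})^{1/2}=\beta^{3/2}.
\]
All constants depend only on $t$.
So~\eqref{eq:master} gives $1\lesssim\beta^{1/2}$, as required.
\end{proof}

Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper}, the latter with parameter $\min\{\epsilon,1/3\}$, together prove Theorem~\ref{thm:main}.

\subsection{The lower bound for nonadaptive protocols}\label{sec:nonadaptive}

This subsection is not needed for Theorem~\ref{thm:main}.
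Inequality~\eqref{eq:master} also recovers the second lower bound of~\cite{Liu}, when combined with the orthogonality count used there.

\begin{theorem}[Liu]
If the estimator in Theorem~\ref{thm:lower} chooses all its POVMs from the seed alone, then it uses $\Omega_t(d^{1-1/t})$ copies.
\end{theorem}

\begin{proof}
Given the seed, the $Y_i$ are independent and centered.
Integrating one factor at a time with~\eqref{eq:onestep} shows that, for distinct indices, both $\E\hs{Y_{i_1}\cdots Y_{i_s}}^2$ and $\E|\Tr(Y_{i_1}\cdots Y_{i_s})|^2$ are at most $d(2/d)^s$.
Products with different index sets are orthogonal, and so are their traces.
At most $s!\,T^s$ pairs of tuples have the same index set.
By~\eqref{eq:derivative} and Cauchy--Schwarz, both $\hs{\nabla^sf}^2$ and $|\Tr\nabla^sf|^2$ are therefore at most $s!\,2^sdq^s$, where $q=T/d$.
If $dq^t\le1$, then~\eqref{eq:master} with $L=3t$ gives $1\lesssim(dq^t)^{1/2}$.
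In all cases, then, $T^t/d^{t-1}=dq^t=\Omega_t(1)$.
\end{proof}

\end{document}
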